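# A Three-Halves Law and Gap-Free Sparsification for Entropic Proximal Iterations on Random Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The PINS solver of Wu, Liang and Yang approaches an optimal transport plan through entropic proximal steps and sparsifies a Hessian at each step. We determine how fast its outer iterates converge on its synthetic benchmark, the $n\times n$ random assignment problem. Let $t=k/\eta$, where $k$ counts outer steps and $\eta$ is the proximal parameter. For all $n\le t\le n^2$, the relative cost error has order $(n/t)^{3/2}$ and the distance to the optimal plan has order $(n/t)^{1/2}$. Afterwards both decay like $\exp(-\Theta(t/n^2))$. The bounds are two-sided and have no logarithmic factors. We also prove a sparsification theorem that needs no vertex gap. For arbitrary marginals and independent costs with bounded densities, the entries above a threshold $\rho$ form a forest plus $O(mn\log(1/\rho)/t)$ edges in expectation.

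## 1 Introduction

Optimal transport (OT) between positive probability vectors $a\in\mathbb R^m$ and $b\in\mathbb R^n$ is the linear program
$$\min\ \langle C,X\rangle\quad\text{s.t.}\quad Xe_n=a,\quad X^\top e_m=b,\quad X\ge0,\tag{1}$$
where $e_n$ is the all-ones vector. Adding an entropy term makes it easier to solve but biases the answer [2]. PINS [1] removes this bias with a proximal outer loop, and solves each subproblem by Sinkhorn and sparse Newton steps.

The available analysis leaves most of a typical run unexplained, for two reasons.

(i) *Worst-case rate.* The general bound on the cost error after $k$ outer steps is $O(\eta\log n/k)$ [4]. The errors reported in [1] fall faster than $1/k$.

(ii) *Dependence on the vertex gap.* The exponential bound in [4] and the sparsification theorem in [1] require the regularization to be below the gap $\Delta$ between the two best vertices. For random assignment $\Delta=O(n^{-5/2})$, by property (P4) in Appendix B.

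We therefore ask:

*On a random instance, how accurate and how sparse is the $k$-th outer iterate, before the gap takes effect?*

**Outer loop.** We find the order of the error along the whole trajectory $k/\eta\ge n$. The cost error falls like $k^{-3/2}$ until $k/\eta$ reaches order $n^2$, and exponentially afterwards. The exponential bound of [4] only starts at order $n^{5/2}\log n$ or later.

**Sparsification.** For any marginals, we give a Poisson-type tail bound for the number of independent cycles in the retained pattern. The sorted entries of the plan therefore decay geometrically after the first $m+n-1$. On random assignment the decay rate has the correct order.

**Evidence.** The exponent $3/2$ can be read from the $\eta$-sweep in [1], although it is not remarked on there.

## 2 Related Works

**Entropic bias.** Cominetti and San Martín [5] proved that the entropic path converges exponentially in the limit. Weed [4] gave the explicit bounds above, and his conclusion names i.i.d. costs as a case where a finer description is lacking. We have found no rate proposed for that case. Sharp expansions for continuous transport problems [6] concern a different regime.

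**Random assignment.** Aldous [7] proved that the optimal value tends to $\zeta(2)$ and that near-optimal matchings are close to the optimum. Aldous and Percus [8] predicted that changing a fraction $\delta$ of the matching costs order $\delta^3$. Houdayer and Martin [9] observed numerically that the lowest excitations have size $\sqrt n$. We need bounds of this kind as ingredients and prove the versions we use. A cubic law alone leaves logarithmic gaps in our problem, because a plan at distance $\delta$ can gain entropy $\delta\log(1/\delta)$. Lemma B.2 closes them.

Conditioning on an optimal basis goes back to Karp [10] and Dyer, Frieze and McDiarmid [11]. The change of variables to a tree and its potentials appears in Mordant [12], and the deleted-row tree in [13, 14]. We claim no novelty for that step. We also use a bijection of Eğecioğlu and Remmel [15], and a multiscale argument in the spirit of Aldous's line-breaking construction [16].

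**Sparse Newton methods.** Tang et al. [17] justified Hessian sparsification through the gap bound of [4], and [1] carries this into the proximal loop of [3]. See also [18]. Our sparsification proof instead integrates over individual costs. This idea is familiar from smoothed analysis [19] and from the Wegner and Minami estimates for random operators [20, 21].

## 3 Methodology

### 3.1 The outer iterates

For $t>0$, let $X(t)$ minimize
$$t\langle C,X\rangle+\sum_{i,j}X_{ij}\log X_{ij}$$
over the feasible set of (1). An outer step of PINS multiplies its current matrix entrywise by $e^{-C/\eta}$ and then rescales rows and columns. Start from a positive rank-one matrix such as $ab^\top$. By induction, the $k$-th iterate is a diagonal scaling of $e^{-kC/\eta}$. Hence the exact solution of the $k$-th subproblem is $X(k/\eta)$, however inaccurately the earlier ones were solved. This identity is known [22], and we state our results for $X(t)$.

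### 3.2 Random costs

In the *random assignment model*, $m=n$ and $a=b=e_n/n$. The costs are i.i.d. and nonnegative, with a density $\varphi$ satisfying $\varphi(x)=1+O(x)$ as $x\downarrow0$. This covers the uniform costs of [1] and exponential costs.

In the *smoothed model*, the marginals are arbitrary and fixed. The costs are independent, and each has a density bounded by $\kappa$. An example is any fixed cost matrix plus independent uniform noise.

## 4 Theoretical Guarantee

**Notation.** We write $X^*$ for the optimal plan and $\|\cdot\|_1$ for the entrywise norm. The $N$-th largest entry of $X$ is $X_{(N)}$. A set $S$ of entries is viewed as a bipartite graph, and $\operatorname{cyc}(S)$ is the least number of edges whose removal leaves a forest.

### 4.1 Exact order of convergence of the outer loop

**Theorem 4.1.** *Consider the random assignment model. For every $\varepsilon>0$ there is $K=K(\varepsilon,\varphi)$ such that, for all large $n$, the following holds with probability at least $1-\varepsilon$. There is an optimal basis $\mathcal T$ of $2n-1$ entries such that, simultaneously for all $t\ge n$, each of*
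$$\frac{n\langle C,X(t)-X^*\rangle}{(n/t)^{3/2}},\qquad\frac{\|X(t)-X^*\|_1}{(n/t)^{1/2}},\qquad\frac{\sum_{(i,j)\notin\mathcal T}X_{ij}(t)}{n/t}$$
*lies between $K^{-1}e^{-Kt/n^2}$ and $Ke^{-t/(Kn^2)}$.*

*Proof sketch.* Contracting the optimal matching turns the basis into a rooted tree with $O(n/h^2)$ nodes of height $h$. Suppose a doubly stochastic matrix puts mass $\mu$ outside the basis. Its excess cost is then at least of order $(\mu/n)^{3/2}$. At most $\mu$ units of mass pass through each height, which limits the entropy on the tree to $O(\sqrt{n\mu})$. Balancing cost against entropy gives $\mu\approx n^2/t$. Long cheap cycles give the lower bounds. Appendix B has the full proof. ∎

Since $n\langle C,X^*\rangle\to\zeta(2)$ [7], the first numerator is the relative error up to a constant. For $\alpha$ between $n^{-3/2}$ and a small constant, reaching relative error $\alpha$ therefore takes $\Theta(\lceil\eta n\alpha^{-2/3}\rceil)$ outer steps. The theorem also describes the bias of ordinary entropic OT at regularization $1/t$.

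### 4.2 Gap-free inner sparsification

The off-diagonal blocks of the inner Hessian are $-X/\eta$ and its transpose. Dropping entries of total mass $x$ thus changes the Hessian by $2x/\eta$ in entrywise norm.

**Theorem 4.2.** *Consider the smoothed model. Fix $t>0$ and $0<\varepsilon<1$, and put $\bar x=\min(\max_i a_i,\max_j b_j)$.*

*(a) For $0<\rho\le\bar x$, let $S=\{(i,j):X_{ij}(t)\ge\rho\}$ and $\Lambda=\frac{\kappa mn}{t}\log\frac{\bar x}{\rho}$. Then $\mathbb E\operatorname{cyc}(S)\le\Lambda$, and*
$$\mathbb P(\operatorname{cyc}(S)\ge s)\le\Lambda^s/s!\qquad\text{for every integer }s\ge1.$$

*(b) With probability at least $1-\varepsilon$, for all $1\le s\le(m-1)(n-1)$,*
$$X_{(m+n-1+s)}(t)\le\bar x\exp\Big(-\frac{\varepsilon st}{6\kappa mn}\Big).$$

*(c) For random assignment with uniform $[0,1]$ costs there is $K=K(\varepsilon)$ with the following property. If $n$ is large, $t\ge n$ and $3n\le N\le n^2/2$, then with probability at least $1-\varepsilon$,*
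$$e^{-KNt/n^2}\le nX_{(N)}(t)\le e^{-Nt/(Kn^2)}.$$

*Proof sketch.* The derivative of $\log X(t)$ with respect to $C$ is $-t$ times a projection. Each independent cycle of $S$ gives an eigenvalue $1$ of the corresponding principal submatrix. A change of variables from costs to log-entries bounds the expected principal minors. Appendix C has the full proof. ∎

For uniform random assignment, summing (b) shows that the largest $3n$ entries miss mass at most $\frac{6n}{\varepsilon t}e^{-\varepsilon t/(6n)}$. The exponent has order $t/n$, whereas the gap argument gives $t\Delta=O(t/n^{5/2})$. Thus the Hessian becomes sparse to high accuracy long before the plan enters its exponential phase.

## 5 Numerical Evidence

We ran no new experiments. The table re-expresses the runs with $t\ge n$ from Table 3 of [1], where $n=400$, assuming a rank-one start. An exact $3/2$ power law would make the last column constant.

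| Run in [1] | $t$ | $\log_{10}$ gap | $\log_{10}(t^{3/2}\cdot\text{gap})$ |
|---|---|---|---|
| Sinkhorn, $\eta=10^{-3}$ | 1,000 | −3.58 | 0.92 |
| PINS, $\eta=10^{-1}$, $k=242$ | 2,420 | −4.18 | 0.90 |
| PINS, $\eta=10^{-2}$, $k=60$ | 6,000 | −4.75 | 0.92 |
| Sinkhorn, $\eta=10^{-4}$ | 10,000 | −5.05 | 0.95 |
| PINS, $\eta=10^{-3}$, $k=16$ | 16,000 | −5.39 | 0.92 |
| PINS, $\eta=10^{-4}$, $k=4$ | 40,000 | −6.13 | 0.77 |

The last row has $t=n^2/4$, so its drop is consistent with the start of the exponential phase. The two Sinkhorn runs stopped at an iteration cap and only approximate $X(t)$.

## 6 Conclusion

On random assignment, the outer loop of PINS follows a $3/2$ power law between the scales $k/\eta=n$ and $k/\eta=n^2$. Accurate sparsification begins at the first scale, and exponential convergence begins at the second. Both scales come polynomially earlier than the vertex gap suggests.

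## Appendix A. Limitations

Both theorems describe exact solutions of the subproblems, and neither counts inner iterations. Theorem 4.1 gives orders of magnitude without a limiting constant, and it does not cover geometric costs. Theorem 4.2 holds at each fixed $t$, and we prove its sharpness only for budgets of at least $3n$ entries.

## Appendix B. Proof of Theorem 4.1

Positive constants $c,M$ depend only on $\varphi$, while $K\ge1$ may also depend on $\varepsilon\le1/2$. All may change from line to line, and $n$ is large.

### B.1 Four properties of an optimal basis

For a tree on $[n]$ with root $o$ and parent map $p$, put
$$\mathcal T=\{(i,i):i\in[n]\}\cup\{(i,p(i)):i\ne o\}.$$
An *upward path* is a sequence $i,p(i),\dots,p^l(i)$ with $l\ge0$. Given potentials $u,v$, put $r_{ij}=C_{ij}-u_i-v_j$. For a doubly stochastic $Y$, define
$$r(Y)=\sum r_{ij}Y_{ij},\quad d(Y)=\sum_{i\ne j}Y_{ij},\quad\mu(Y)=\sum_{(i,j)\notin\mathcal T}Y_{ij},\quad H(Y)=-\sum Y_{ij}\log Y_{ij}.$$
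We identify permutations with their matrices.

**Proposition B.1.** *With probability at least $1-\varepsilon$, after relabelling rows and columns, there are a rooted tree and potentials with $r_{ij}\ge0$ everywhere, $r_{ij}=0$ on $\mathcal T$, and the following properties.*

- **(P1)** *For all $q\ge1$, any $q$ upward paths cover at most $K\sqrt{nq}$ nodes.*
- **(P2)** *Every permutation $\sigma$ has $r(\sigma)\ge K^{-1}(\mu(\sigma)/n)^{3/2}$.*
- **(P3)** $\sum_{(i,j)\notin\mathcal T}e^{-nr_{ij}/2}\le Kn$.
- **(P4)** *For every $\delta\in[n^{-1/2},1]$, some permutation $\sigma$ has $d(\sigma)\ge\delta n/K$ and $r(\sigma)\le K\delta^3$.*

The proof is in B.3. We first record two consequences of (P1).

Every nontrivial cycle of a permutation $\sigma$ uses an arc outside $\mathcal T$. Deleting these arcs splits the moved nodes into $\mu(\sigma)$ disjoint upward paths. Hence
$$d(\sigma)\le K\sqrt{n\mu(\sigma)}.\tag{2}$$

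The *height* of a node is the number of nodes in the longest upward path ending there. Let $L_h$ count the nodes of height $h$. Their subtrees are disjoint, so $hL_h\le K\sqrt{nL_h}$. Hence
$$L_h\le Kn/h^2.\tag{3}$$

### B.2 From the basis to the trajectory

**Lemma B.2.** *Assume (P1)–(P3). For every doubly stochastic $Y$ and every $0<\theta\le1$, with $r,d,\mu,H$ evaluated at $Y$,*
$$d\le K\sqrt n\,\min(\mu,\mu^{1/2}),\qquad r\ge K^{-1}n^{-3/2}\max(\mu,\mu^{3/2}),\tag{4}$$
$$H\le\frac n2\,r+d\log\frac e\theta+K\sqrt{\theta n\mu}.\tag{5}$$

*Proof.* Write $Y$ as a convex combination of permutations. Then (4) follows from (2), (P2), Jensen's inequality and the integrality of $\mu(\sigma)$.

For (5), we may assume $\mu>0$, since otherwise $Y=I$. The diagonal contributes at most $\sum_i(1-Y_{ii})=d$ to $H$. By the log-sum inequality, (P3) and $\log x\le\sqrt x$, the entries outside $\mathcal T$ contribute at most
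$$\frac n2r+\mu\log\frac{Kn}\mu\le\frac n2r+\mu\log\frac1\theta+\sqrt{K\theta n\mu}.$$

Let $y_h$ be the sum of $Y_{i,p(i)}$ over nodes $i\ne o$ of height $h$. Heights increase strictly along an upward path. So $y_h\le\mu$ for permutations, and by linearity for $Y$. The entries counted in $y_h$ contribute at most
$$y_h\log\frac{L_h}{y_h}\le y_h\log\frac1\theta+y_h\log\Big(1+\frac{\theta L_h}{y_h}\Big)\le y_h\log\frac1\theta+\mu\log\Big(1+\frac{K\theta n}{\mu h^2}\Big).$$
The last step uses (3) and the fact that $y\log(1+z/y)$ increases in $y$. Since $\int_0^\infty\log(1+z/h^2)\,dh=\pi\sqrt z$, the final terms sum over $h\ge1$ to at most $\pi\sqrt{K\theta n\mu}$. Adding the three contributions and using $\mu+\sum_hy_h=d$ gives (5). ∎

*Proof of Theorem 4.1.* Work on the event of Proposition B.1, so that $X^*=I/n$. The matrix $Y=nX(t)$ maximizes $H-tr$ over doubly stochastic matrices. The three numerators in the theorem equal $r$, $2d/n$ and $\mu/n$. Put $\omega=t/n^2$.

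*Upper bounds.* Comparison with $I$ gives $tr\le H$. Since $t\ge n$, (5) yields
$$tr/2\le d\log(e/\theta)+K\sqrt{\theta n\mu}.\tag{6}$$
With $\theta=1$, the first bound in (4) gives $tr\le K\sqrt{n\mu}$. The second then gives $\mu\le K/\omega$.

When $\omega$ exceeds this last constant, $\mu\le1$ and we may take $\theta=\mu$. Then (4) and (6) give
$$t\mu n^{-3/2}\le K\sqrt n\,\mu\log(e/\mu),$$
so $\mu\le e^{1-\omega/K}$. Combining the two cases, $\mu\le K\omega^{-1}e^{-\omega/K}$ for all $t\ge n$. The other upper bounds follow from $d\le K\sqrt{n\mu}$ and $tr\le K\sqrt{n\mu}$.

*Lower bounds.* Put $\bar\omega=\max(1,\omega)$ and $\delta=\sqrt{n\bar\omega/t}\in[n^{-1/2},1]$. Take $\sigma$ from (P4). Comparing $Y$ with $(1-x)I+x\sigma$ gives
$$H-tr\ge x\delta n\big(K^{-1}\log(1/x)-K\bar\omega\big).$$
Choosing $x=e^{-2K^2\bar\omega}$ shows that $H-tr\ge\delta ne^{-K_1\bar\omega}$ for a constant $K_1$.

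The bound $\mu\le K/\omega$ gives $\sqrt{n\mu}\le K\delta n$. So (5) implies, for a constant $K_2\ge1$,
$$\delta ne^{-K_1\bar\omega}\le d\log(e/\theta)+K_2\sqrt\theta\,\delta n.$$
Take $\sqrt\theta=e^{-K_1\bar\omega}/(2K_2)$. Then
$$d\ge\delta ne^{-K\bar\omega}\ge n\sqrt{n/t}\;e^{-K(1+\omega)}.$$
Finally, (4) gives $\mu\ge d^2/(Kn)$ and $r\ge K^{-1}(\mu/n)^{3/2}$. These yield the other two lower bounds. ∎

### B.3 Proof of Proposition B.1

The exceptional events below have total probability $O(\varepsilon)+o(1)$. This suffices after rescaling $\varepsilon$.

**Step 1: the law of a basis.** Put $x_0=n^{-1/4}$. Form $C'$ by replacing each entry of $C$ above $x_0$ with $x_0$ plus an independent standard exponential. Let $\Phi$ be the survival function of an entry of $C'$, and let $\lambda=-\Phi'/\Phi$ be its hazard rate. Then $\lambda=0$ on $(-\infty,0)$, and $\lambda=1+O(x_0)$ uniformly on $[0,\infty)$.

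For $v\in\mathbb R^n$, put $\Psi(x)=\prod_l\Phi(x+v_l)$ and
$$\gamma_j=\int\lambda(x+v_j)\Psi(x)\,dx,\qquad w_{jl}=\int\lambda(x+v_j)\lambda(x+v_l)\Psi(x)\,dx.$$
Say that column $j$ *wins* in a row if it minimizes the row's entry minus $v_j$. Then $\gamma_j$ is the probability that $j$ wins in a fresh row.

Consider transport from the first $n-1$ rows of $C'$ to all $n$ columns, with uniform marginals. The optimum is almost surely unique, and its support is a forest. The support is connected because $n-1$ and $n$ are coprime, so it has $2n-2$ entries. Each row is heavier than each column and so has at least two entries, hence exactly two. The rows therefore label the edges of a spanning tree $T$ on the columns.

Conversely, every row-labelled spanning tree is the support of a feasible plan. To obtain one, choose a root, match each row to its endpoint farther from the root, average over all roots, and normalize. So a labelled tree is optimal exactly when the potentials solving $u_i+v_j=C'_{ij}$ on its entries are dual feasible.

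Normalize $v_n=0$. The map from $(u,v)$ to the costs of the tree entries is linear with determinant $\pm1$. Integrating over the other costs and over $u$, and summing over row labellings, gives the joint density of $(T,v)$:
$$(n-1)!\prod_{\{j,l\}\in T}w_{jl}(v).\tag{7}$$

For $j\ne l$ we have $\partial\gamma_j/\partial v_l=-w_{jl}$, which is continuous and negative. Also $\sum_j\gamma_j=1$. So the Jacobian of $(v_j)_{j<n}\mapsto(\gamma_j)_{j<n}$ is a reduced weighted Laplacian. It is positive definite, and the map is therefore injective. By (7) and the matrix-tree theorem, $\gamma$ has density $(n-1)!$ on its range. Hence $\gamma$ is uniform on the simplex.

Let $o$ be the column that wins in the last row, and let that row's potential be the winning value. Given $v$, the node $o$ is independent of $T$. Root $T$ at $o$ and rename the columns so that $v_1\ge\dots\ge v_n$. Give the row on edge $\{j,p(j)\}$ the name $j$, and give the last row the name $o$. Then $u_i+v_j\le C'_{ij}$, with equality on $\mathcal T$.

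Given the labelled basis and its potentials, the entries outside $\mathcal T$ are independent. Each is conditioned only on $C'_{ij}>u_i+v_j$.

**Step 2: regular potentials.** Swapping two costs in a fresh row shows that $\gamma_1\ge\dots\ge\gamma_n$. The bound on $\lambda$ gives
$$w_{jl}=(1+O(x_0))\,\gamma_{\max(j,l)}.\tag{8}$$
Let $A$ be the first $\lfloor n/2\rfloor$ nodes and $B$ the next $\lfloor n/4\rfloor$. A uniform point of the simplex is a normalized vector of i.i.d. exponentials, and $e^{-1/4}>3/4$. So with probability $1-o(1)$,
$$\gamma_n\ge n^{-3},\qquad\gamma_1\le n^{-3/4},\qquad\sum_j\gamma_j^2\le\frac3n,\qquad\gamma_j\ge\frac1{4n}\ \text{ on }A\cup B.\tag{9}$$

We claim that (9) forces $v_1-v_n<x_0/2$. Suppose not, and let $N$ count the columns with $v_j>v_1-x_0/4$. Column $n$ can win only if these $N$ columns all have costs above $x_0/4$. Thus $n^{-3}\le e^{-Nx_0/8}$, so $N\le24\log n/x_0$. Column $1$ wins whenever its cost is the least of these $N$ and is below $x_0/4$. Thus $\gamma_1\ge cx_0/N\ge cn^{-1/2}/\log n$, which contradicts (9).

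With probability $1-o(1)$, every row minimum is also below $x_0/2$. Then
$$u_i+v_j\le\min_lC'_{il}+v_1-v_n<x_0\quad\text{for all }i,j.$$
Whenever $\max_{i,j}(u_i+v_j)<x_0$, we have $C=C'$ on $\mathcal T$, and the conditioning in Step 1 is the same as $C_{ij}>u_i+v_j$. Given such a basis, the $r_{ij}$ are therefore independent and nonnegative, and they vanish on $\mathcal T$. For a constant $c_1>0$ they satisfy
$$\mathbb P(r_{ij}\le x)\le Mx\qquad\text{for }(i,j)\notin\mathcal T,\ x\ge0,\tag{10}$$
$$\mathbb P(r_{ij}>x)\le e^{-x/2}\qquad\text{for }i\in B,\ j\in A,\ 0\le x\le c_1.\tag{11}$$
For (11), note that $u_i+v_j=C_{ii}+v_j-v_i\ge0$. So $r_{ij}$ is either zero or has density at least $1/2$ near zero.

**Step 3: comparison with a random mapping.** Fix $v$ satisfying (9), and fix $o$. Put $P_{ij}=w_{ij}/\sum_lw_{il}$. By (8) and (9), the denominator is within constant factors of $\min(n\gamma_i,1)$. With $\beta_j=M(1/n+\gamma_j)$, it follows that
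$$P_{ij}\ge\frac cn\ \ (j\in B),\qquad P_{ij}\le\min(\beta_i,\beta_j),\qquad\sum_j\beta_j\le M,\qquad\sum_j\beta_j^2\le\frac Mn.\tag{12}$$
In particular $(P^l)_{ij}\le\beta_j$ for $l\ge1$, and $(P^l)_{ij}\le M/n$ for $l\ge2$. The column sums of $P$ are at most $M$. So a Markov chain $Z$ with kernel $P$ and uniform start satisfies
$$\mathbb P(Z_l=j)\le M/n,\qquad\mathbb P(Z_l=Z_{l'})\le M/n\quad(l\ne l').\tag{13}$$

Draw $F(i)\sim P_{i\cdot}$ independently for all $i$. The *orbit* of $x$ is $\{x,F(x),F^2(x),\dots\}$. Let $D$ consist of the cyclic points of $F$ and the orbits of $1$, $n$ and $o$. We claim that $F$ and $T$ can be coupled so that, with probability $1-o(1)$,
$$p=F\text{ outside }D,\qquad p(D\setminus\{o\})\subseteq D.\tag{14}$$

Use the bijection of [15]. Discard the arcs leaving $1$ and $n$. Let $z_1>\dots>z_\nu$ be the maxima of the remaining cycles, and put $z_0=n$. For $1\le l\le\nu$, replace $z_l\to F(z_l)$ by $z_{l-1}\to F(z_l)$. Then add $z_\nu\to1$. The result is a tree directed toward $1$. The construction is invertible, because $z_l$ is the largest node after $z_{l-1}$ on the path from $n$ to $1$.

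Every removed or added arc points to a node no larger than its tail. By (8), the weight of the tree is therefore
$$\gamma_n\,e^{O(x_0(\nu+1))}\prod_{j=2}^{n-1}w_{j,F(j)}.$$
Expanding over families of disjoint cycles gives, for $y>0$,
$$\mathbb E(1+y)^\nu\le\exp\Big(y\sum_{l\le n}\frac{\operatorname{tr}P^l}{l}\Big)\le e^{My\log n}.$$
Since $x_0\log n\to0$, the factor $e^{O(x_0(\nu+1))}$ tends to $1$ in $L^1$. So the law of this tree is within $o(1)$ in total variation of the conditional law given by (7).

In the constructed tree, arcs from $D$ stay in $D$ and all other arcs agree with $F$. Rerooting at $o$ only reverses a path inside $D$. This proves (14). From now on we use this tree.

**Step 4: exploring the mapping.** An orbit follows the chain $P$ until it reaches a node whose image has already been revealed. By (12), each step of the chain is a uniform draw from $B$ with probability $c$. The birthday bound then shows that every orbit has expected size at most $M\sqrt n$. Summing over the possible return times, node $j$ is cyclic with probability at most $\beta_jM\sqrt n$. Hence $\mathbb E|D|\le M\sqrt n$.

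Let $\xi>0$ be small and put $L=\lfloor\xi\sqrt n\rfloor$. Call $x$ *deep* if $F^L(x)\notin D$. Since $F(D)\subseteq D$, the earlier iterates of a deep node also avoid $D$.

Take $x$ uniform. By (13), $F^L(x)$ lies on one of the three distinguished orbits with probability at most $M\xi$. If $F^L(x)$ is cyclic, then either the orbit of $x$ has more than $\sqrt{n/\xi}$ nodes, or it returns within that many steps to one of its first $L+1$ nodes. Each event has probability at most $M\sqrt\xi$, by Markov's inequality and (13) respectively. For small $\xi=\xi(\varepsilon)$, Markov's inequality now gives, with probability $1-\varepsilon$,
$$|D|\le K\sqrt n,\qquad\text{at least }0.99n\text{ nodes are deep.}\tag{15}$$

A *scale* is a power of two $\ell$ with $\ell_0\le\ell\le L/6$, where $\ell_0$ is a fixed power of two. At each scale, draw an independent list $R_\ell$ of $q_\ell=\lfloor c_0n/\ell^2\rfloor$ i.i.d. uniform nodes. The *trail* of a sample $x$ is $(F^l(x))_{0\le l<6\ell}$. Call $x$ *clean* if:

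- its trail has no repetition and avoids all earlier trails of the list;
- the set $W(x)=B\cap\{F^l(x):2\ell\le l<3\ell\}$ has at least $c\ell$ nodes.

By (12), (13) and a binomial tail bound, given the earlier trails, a sample fails to be clean with probability at most
$$M\ell^2(q_\ell+1)/n+e^{-c\ell}.$$
Choose $c_0$ small and $\ell_0$ large, depending only on $\varphi$, so that this is at most $0.01$ for small $\xi$. By the Azuma–Hoeffding inequality, at least $0.98q_\ell$ samples are clean, except with probability $e^{-cq_\ell}$.

The $q_\ell$ grow geometrically as $\ell$ decreases, and the least has order $\xi^{-2}$. So failure probabilities of this form sum over all scales to at most $\varepsilon$ when $\xi$ is small.

**Step 5: property (P1).** Let $E_\ell$ be the union of the orbits of $R_\ell$. By Step 4, $|E_\ell\cap B|\ge cn/\ell$ at every scale. Set $R_{\ell_0/2}=E_{\ell_0/2}=[n]$. Let $N_\ell$ be the length of $R_{\ell/2}$, which is within constant factors of $n/\ell^2$.

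Fix a scale. Condition on the lists and on the restriction of $F$ to $E_\ell$, with $|E_\ell\cap B|\ge cn/\ell$. The other values of $F$ keep their independent laws. Explore the orbits of $s$ fixed members of $R_{\ell/2}$, one at a time. By (12), each newly revealed arc lands in $E_\ell$ with probability at least $c/\ell$, and this ends the current exploration.

So the number of nodes found outside $E_\ell$ is dominated by a sum of $s$ independent geometric variables with mean at most $M\ell$. It exceeds $M\ell(s+y)$ with probability at most $e^{-y}$.

Take $y=2s\log(eN_\ell/(\varepsilon s))$. A union bound over the at most $(eN_\ell/s)^s$ choices of members gives failure probability at most $\varepsilon^{2s}s/N_\ell$. The sum over all scales and all $s\le N_\ell$ is $O(\varepsilon)$. We may therefore assume that any $s$ orbits from $R_{\ell/2}$ cover at most
$$K\ell s\log(eN_\ell/s)$$
nodes outside $E_\ell$. At the largest scale $\ell_1$ we have $q_{\ell_1}\le K$, so we may also assume $|E_{\ell_1}|\le K\sqrt n$.

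Now take any $q\le n$ orbits. Each of their nodes lies in $E_{\ell_1}$ or in some $E_{\ell/2}\setminus E_\ell$. The part of an orbit inside $E_{\ell/2}$ lies on the orbit of a single member of $R_{\ell/2}$. With $s_\ell=\min(q,N_\ell)$, the $q$ orbits therefore cover at most
$$K\sqrt n+K\sum_\ell\ell s_\ell\log(eN_\ell/s_\ell)\le K\sqrt{nq}$$
nodes. The last bound holds because the terms are $O(n/\ell)$ when $N_\ell\le q$ and $O\big(\ell q\log(Mn/(q\ell^2))\big)$ otherwise. Both bounds decay geometrically away from $\ell=\sqrt{n/q}$.

By (14), each upward path lies in the union of $D$ and one orbit. Together with (15), this proves (P1). The case $q>n$ is trivial.

**Step 6: properties (P2) and (P3).** Condition on a basis satisfying (P1) and the bound of Step 2. By (10), $\mathbb Ee^{-yr_{ij}}\le M/y$ outside $\mathcal T$. Markov's inequality gives (P3). Taking $y=q/x$ shows that a sum of $q$ such reduced costs is at most $x$ with probability at most $(Mx/q)^q$.

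A permutation with $\mu(\sigma)=q\ge1$ is determined by the starts of its $q$ upward paths, their lengths, and a bijection from ends to starts. By (2), there are at most
$$\binom nq\binom{\lfloor K\sqrt{nq}\rfloor}q\,q!\le\big(Kn\sqrt{n/q}\big)^q$$
such permutations. The probability that one of them has $r(\sigma)\le x$ is thus at most $(Kx(n/q)^{3/2})^q$. Take $x=(\varepsilon/K)(q/n)^{3/2}$ and sum over $q$. This proves (P2).

**Step 7: property (P4).** Fix a scale $\ell$, and suppose the tree satisfies (P1) and (15). By (3), at most $Kn/\ell$ nodes have height above $\ell$. Choose a residue class of depths modulo $\ell$ that contains at most $Kn/\ell^2$ of them.

The *hub* of a deep node $x$ is its unique ancestor $p^l(x)$ with $\ell\le l<2\ell$ and depth in this class. There are at most $Kn/\ell^2$ hubs. For deep $x\in A$, let $V(x)$ be the set of deep nodes of $A$ with the same hub. Call such an $x$ *rich* if $|V(x)|\ge\ell^2/(100K)$. At most $0.01n$ deep nodes of $A$ are not rich, so at least $0.4n$ nodes are rich.

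The samples are independent of $F$. Hence at least $0.3q_\ell$ of them are rich, except with probability $e^{-cq_\ell}$. With Step 4, this gives $q\ge q_\ell/4$ samples $x_1,\dots,x_q$ that are both clean and rich. Write $V_i=V(x_i)$ and $W_i=W(x_i)$.

From any node of $V_i$ to any node of $W_i$ there is an upward path through the hub, with more than $\ell$ nodes. For each node $j$ on such a path, $p^{2\ell}(j)$ lies on the trail of $x_i$. The trails are disjoint, so paths belonging to different indices are disjoint.

The existence of sets $V_i\subseteq A$ and $W_i\subseteq B$ with these size and path properties depends only on the basis and its potentials. Choose them as a function of that data and condition on it, so that (11) applies.

We build a cycle greedily, starting at index $1$. From the current index $i$, choose the arc of least reduced cost from $W_i$ to a set $V_j$ with $j$ unvisited, and move to $j$. After $\lfloor q/2\rfloor$ indices have been visited, choose the cheapest arc from the last $W_i$ to one of the first $\lfloor q/4\rfloor$ visited sets $V_j$. This closes a cycle through at least $q/4$ indices. Joining its arcs by upward paths gives a permutation $\sigma$ with
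$$d(\sigma)\ge q\ell/4\ge cn/\ell.$$

Each choice inspects at least $q\ell^3/K$ entries, all in rows not inspected before. By (11), the chosen costs, truncated at $c_1$, are dominated by independent exponentials with mean $K/(q\ell^3)$. Their sum is at most $K\ell^{-3}$, except with probability $e^{-cq}$. These failure probabilities sum over the scales to at most $\varepsilon$, as in Step 4.

Once $\ell$ exceeds a constant depending on $\varepsilon$, this sum is below $c_1$. Then no truncation occurred, and $r(\sigma)\le K\ell^{-3}$. For every $\delta\in[n^{-1/2},1]$, one of these scales is within a factor $K$ of $1/\delta$. This proves (P4). ∎

## Appendix C. Proof of Theorem 4.2

**Part (a).** Write $X=X(t)$ and view matrices as vectors indexed by entries. Let $\mathcal V=\{fe_n^\top+e_mg^\top\}$. Let $G$ be the diagonal operator with entries $\sqrt{X_{ij}}$, and let $Q$ be the orthogonal projection onto $(G\mathcal V)^\perp$.

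By the implicit function theorem, $X$ is a smooth function of $C$. Optimality gives $\log X+tC\in\mathcal V$. The marginals are fixed, so $G\,\mathrm d\log X$ is orthogonal to $G\mathcal V$. Together these give
$$\mathrm d\log X=-t\,G^{-1}QG\,\mathrm dC,\qquad\mathrm dX=-t\,GQG\,\mathrm dC.\tag{16}$$

Fix a set $J$ of $s$ entries and condition on the other costs. The principal submatrix $Q_{JJ}$ is singular exactly when $\mathcal V$ contains a nonzero matrix supported on $J$. This condition does not depend on $C$.

Suppose $Q_{JJ}$ is nonsingular. By (16), the map $C_J\mapsto X_J$ has a symmetric negative definite Jacobian on all of $\mathbb R^J$, so it is injective. The map $C_J\mapsto\log X_J$ is then injective too, and its absolute Jacobian determinant is $t^s\det Q_{JJ}$. On the event $J\subseteq S$, its value lies in $[\log\rho,\log\bar x]^J$. The density of $C_J$ is at most $\kappa^s$, so changing variables gives
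$$\mathbb E\big[\mathbf 1_{J\subseteq S}\det Q_{JJ}\big]\le\Big(\frac\kappa t\log\frac{\bar x}\rho\Big)^s.\tag{17}$$
In the singular case, (17) is trivial.

The matrices supported on $S$ with zero row and column sums form a space of dimension $\operatorname{cyc}(S)$. Their images under $G^{-1}$ are fixed by $Q$. So the positive semidefinite matrix $Q_{SS}$ has at least $\operatorname{cyc}(S)$ eigenvalues equal to $1$. The sum of its principal minors of order $s$ is the $s$-th elementary symmetric function of its eigenvalues, which is therefore at least $\binom{\operatorname{cyc}(S)}s$. Summing (17) over $J$ gives
$$\mathbb E\binom{\operatorname{cyc}(S)}s\le\binom{mn}s\Big(\frac\kappa t\log\frac{\bar x}\rho\Big)^s\le\frac{\Lambda^s}{s!}.$$
Both claims in (a) follow.

**Part (b).** Choose $\rho$ so that $\Lambda=\varepsilon s/6$. If $X_{(m+n-1+s)}\ge\rho$, then $\operatorname{cyc}(S)\ge s$. By (a), this has probability at most $(e\Lambda/s)^s\le(\varepsilon/2)^s$. Sum over $s\ge1$.

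**Part (c).** The upper bound is (b) with $s=N-2n+1\ge N/3$.

For the lower bound, work on the event of Proposition B.1 and put $Y=nX(t)$. The matrix $-\log Y-t(r_{ij})$ lies in $\mathcal V$, so it has the same inner product with every doubly stochastic $Y'$. By (5) with $\theta=1$, and since $d,\mu\le n$,
$$\langle-\log Y,Y'\rangle=t\,r(Y')+H(Y)-t\,r(Y)\le t\langle C,Y'\rangle+Kn.\tag{18}$$
Here $r(Y')\le\langle C,Y'\rangle$ because the optimal cost is nonnegative.

Put $q=\lceil2N/n\rceil\le n$ and $l=\lfloor n/q\rfloor$. In the original labelling, consider the $n^2$ blocks formed by $l$ cyclically consecutive rows and $l$ cyclically consecutive columns. Let $Y'$ be the sum of their optimal matchings, divided by $nl$. Each row and each column lies in $nl$ blocks, so $Y'$ is doubly stochastic. Each entry lies in $l^2$ blocks, so $Y'_{ij}\le l/n\le1/q$.

Karp [10] proved that a square assignment problem of any size with i.i.d. uniform $[0,1]$ costs has expected optimal total cost at most $2$. Hence $\mathbb E\langle C,Y'\rangle\le2n/l\le4q$. By Markov's inequality and $t\ge n$, the right side of (18) is at most $Kqt$ with probability at least $1-\varepsilon$.

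The matrix $-\log Y$ is nonnegative and $Y'$ has total mass $n$. So at least $n/2$ of that mass lies on entries with $-\log Y_{ij}\le2Kqt/n$. There are at least $qn/2\ge N$ such entries. Since $q\le3N/n$, we obtain $Y_{(N)}\ge e^{-6KNt/n^2}$. Rescaling $\varepsilon$ completes the proof. ∎
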